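# A Short Proof of the Continuous Limit Theorems for Nonsmooth ADMM Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous dynamical systems are now a common tool for studying first-order methods. For nonsmooth convex problems, Yuan, Zhou, Li and Sun identified a differential inclusion as the continuous limit of linearized, gradient-based and generalized ADMM, and established its convergence rates. They obtained the limit by a formal calculation and the rates by Moreau–Yosida smoothing. We derive both directly from the subgradient inequality: the limit comes from one telescoping sum, and the rates come from two test points. No constraint qualification is needed. We also prove that the iterates do converge when the linearization parameter exceeds an explicit threshold, and show that the threshold cannot be lowered.

## 1 Introduction

Since Su et al. (2016) modeled Nesterov's method by a differential equation, many optimization algorithms have been studied through their small-step limits. França et al. (2018) did this for the alternating direction method of multipliers (ADMM) with smooth objectives. Yuan et al. (2019) and França et al. (2019) then considered

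$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+g(Ax),\tag{1.1}$$

where $A\in\mathbb R^{m\times d}$ and the convex functions $f,g$ may be nonsmooth. The main results of Yuan et al. (2019, Theorems 1–3) say that, as the penalty parameter grows, linearized and gradient-based ADMM follow an inclusion $0\in M\dot X+\partial F(X)$, along which the objective gap is $\mathcal O(1/t)$.

Both nonsmooth papers find the inclusion by replacing differences with derivatives in the optimality conditions. This presupposes that the iterates and their difference quotients converge. It also passes through the set $\partial f(X)+A^\top\partial g(AX)$, which can be empty without a constraint qualification (see §4.2). For the rates, Yuan et al. differentiate a family of Lyapunov functions along Moreau–Yosida approximations and then remove the smoothing. França et al. use a nonsmooth chain rule for $F(X(t))$. The later error analysis of Li (2024) assumes smooth objectives.

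### 1.1 Our Contributions

We give direct proofs of Theorems 1–5 of Yuan et al. (2019), keeping their numbering. The simplification is to pair the optimality conditions with a test point *before* taking limits. Subgradients then disappear, leaving squared distances and function values.

- **The limit** is identified for all parameter values by summing a one-step inequality. No sum rule and no limit of subgradients or of difference quotients of the iterates is used.
- **The rates** follow, with the original constants, from the test points $x^*$ and $X(t-\varepsilon)$. No smoothing or chain rule is used.
- **Convergence of the iterates**, which the earlier derivations presuppose, follows from the same one-step inequality with the test point $X(t)$. This needs a lower bound on the linearization parameter, and §4.1 shows that our bound is optimal.

Several ideas come from earlier work. The one-step inequality is a form of the estimate behind the ergodic rates of He & Yuan (2012) and Fang et al. (2015). Interpolating such an inequality in time is a technique of Ambrosio et al. (2005, Chapter 4), which Clément & Maas (2011) applied to splitting methods. The rates are energy estimates of a classical kind (Brézis, 1973, Chapter III). Limits of splitting schemes were studied through nonlinear semigroups by Kato & Masuda (1978) and Lions & Mercier (1979). The factor $(2+\alpha)/4$ in our threshold is known from convergence analysis at a fixed penalty (He et al., 2020; Jiang et al., 2020), and §4.1 uses the instability found there. Our proofs do not invoke results from these works.

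### 1.2 Notations

The penalty parameter is $\rho$, and $h=1/\rho$. When an iterate is viewed as a function of time $t$, its index is $k=\lfloor t/h\rfloor$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B^2=\langle Bv,v\rangle$ for any symmetric matrix $B$, definite or not. The letter $C$ denotes constants independent of $h$ and $k$.

## 2 Continuous Limit of Linearized ADMM and Gradient-Based ADMM

Fix a relaxation parameter $\alpha\in(0,2)$. Linearized ADMM with parameter $\tau>0$ is

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\frac{\tau}{2}\Big\|x-x_k+\frac{\rho}{\tau}A^\top(Ax_k-z_k+u_k)\Big\|^2\Big\},\tag{2.1a}$$

$$z_{k+1}=\operatorname*{argmin}_z\Big\{g(z)+\frac\rho2\|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\|^2\Big\},\tag{2.1b}$$

$$u_{k+1}=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.\tag{2.1c}$$

For differentiable $f$, gradient-based ADMM replaces (2.1a) by

$$x_{k+1}=x_k-\frac1\tau\big(\nabla f(x_k)+\rho A^\top(Ax_k-z_k+u_k)\big).\tag{2.2}$$

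### 2.1 Main Results

**Assumption 1.** The functions $f$ and $g$ are proper, closed and convex, with values in $\mathbb R\cup\{+\infty\}$. The function $F$ attains a finite minimum, and $x^*$ is any minimizer. The matrix $A$ has singular values $\sigma_1\ge\dots\ge\sigma_d>0$.

This assumption is in force throughout. We let $\rho\to\infty$ with $\tau/\rho\to c\in(0,\infty)$. The point $x_0$ is fixed, and $(z_0,u_0)\to(Ax_0,0)$. The last condition is implicit in Yuan et al. (2019), whose limit has $Z=AX$ and $U=0$; see also §4.2. The inclusion of interest is

$$0\in\partial F(X(t))+M\dot X(t),\qquad X(0)=x_0,\qquad M=cI+\frac{1-\alpha}{\alpha}A^\top A.\tag{2.3}$$

**Definition 1.** A *solution* of (2.3) is a curve starting at $x_0$ that is absolutely continuous on each $[0,T]$ and satisfies the inclusion for almost every $t>0$.

**Definition 2.** A curve $(X,Z,U)$ is a *regular limit* of the iterates if, on each $[0,T]$, it is absolutely continuous, $(x_k,z_k,u_k)$ converges to it uniformly, and the lengths $\sum_{kh\le T}\|x_{k+1}-x_k\|$ stay bounded.

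Definition 2 makes precise what the formal derivation takes for granted. Its length condition is weaker than $L^1$ convergence of the difference quotients.

**Theorem 1 (Linearized ADMM).** *Consider the iteration (2.1).*

*(a) For every $c>0$, any regular limit has the form $(X,AX,0)$, where $X$ solves (2.3).*

*(b) Let $c>c_*:=\frac{2+\alpha}{4}\sigma_1^2$, and let $X$ solve (2.3). Then $(x_k,z_k,u_k)\to(X,AX,0)$ uniformly on each $[0,T]$.*

**Theorem 2 (Gradient-based ADMM).** *If $f$ is differentiable, both parts of Theorem 1 hold with (2.2) in place of (2.1a).*

**Remark 1.** Part (b) assumes nothing about the behavior of the iterates, and it covers the usual choice $\tau\ge\rho\sigma_1^2$. Yuan et al. (2019, Remark 1) assume that (2.3) has a unique solution. For $c>c_*$, the matrix

$$M=\big(cI-\tfrac{2+\alpha}4A^\top A\big)+\big(\tfrac1\alpha-\tfrac{2-\alpha}4\big)A^\top A$$

is positive definite. In that case uniqueness is proved in Appendix A, and a solution exists for every $x_0\in\operatorname{dom}F$ (Brézis, 1973, Theorem 3.6).

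**Theorem 3 (Convergence Rates).** *Suppose that $M$ is positive definite, with largest eigenvalue $\kappa_1^2$ and smallest eigenvalue $\kappa_d^2$, where $\kappa_1,\kappa_d>0$. Every solution of (2.3), and in particular every shock solution, satisfies for all $t>0$*

$$\|X(t)-x^*\|\le\frac{\kappa_1}{\kappa_d}\|x_0-x^*\|,\qquad F(X(t))-F(x^*)\le\frac{\kappa_1^2\|x_0-x^*\|^2}{2t},$$

*and also*

$$\int_0^\infty\big[F(X(t))-F(x^*)\big]dt\le\frac{\kappa_1^2}{2}\|x_0-x^*\|^2,\qquad\int_0^\infty t\|\dot X(t)\|^2dt\le\frac{\kappa_1^2}{2\kappa_d^2}\|x_0-x^*\|^2.$$

The proofs are in Appendix B.

## 3 Continuous Limit of Generalized ADMM

The generalized ADMM (G-ADMM) of Eckstein & Bertsekas (1992) replaces (2.1a) by

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\frac\rho2\|Ax-z_k+u_k\|^2\Big\}.\tag{3.1}$$

No threshold appears for this method.

**Theorem 4.** *Let $M=\alpha^{-1}A^\top A$ in (2.3). For every $\alpha\in(0,2)$, the conclusions of both parts of Theorem 1 hold for G-ADMM.*

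**Theorem 5.** *Solutions of this inclusion satisfy the four bounds of Theorem 3 with $\kappa_1^2=\sigma_1^2/\alpha$ and $\kappa_d^2=\sigma_d^2/\alpha$.*

## 4 Examples

### 4.1 Divergence at and below the Threshold

Read as an unconditional convergence statement for all $c>0$, Theorems 1 and 2 of Yuan et al. (2019) would be false. We show this for every $A$, every $\alpha$ and every $c\le c_*$.

Choose a unit vector $v$ with $A^\top Av=\sigma_1^2v$. Let $f(x)=\langle v,x\rangle$, let $g$ be the indicator function of $\{0\}$, and start all variables at zero. Then $X\equiv0$ solves (2.3), and the updates (2.1a) and (2.2) coincide.

Take $\tau/\rho=c/(1+\sqrt h)$ and put $\omega=\sigma_1^2\rho/\tau$. We have $z_k=0$ and $x_k=\xi_kv$, with $\xi_0=0$ and $\xi_1=-1/\tau$. Subtracting consecutive $x$-updates gives

$$\xi_{k+1}-\big(2-(1+\alpha)\omega\big)\xi_k+(1-\omega)\xi_{k-1}=0.$$

The characteristic polynomial $\chi$ has $\chi(1)=\alpha\omega>0$ and $\chi(-1)=4-(2+\alpha)\omega\le-4\sqrt h$. Its roots therefore satisfy $\lambda_-<-1<\lambda_+<1$, and they stay bounded as $h\to0$. From $\chi(-1)=(1+\lambda_-)(1+\lambda_+)$ we get $|\lambda_-|\ge1+2\sqrt h$. Hence, at every time $t>0$,

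$$\|x_k\|=\frac{|\lambda_-^k-\lambda_+^k|}{\tau|\lambda_--\lambda_+|}\ge\frac hC\Big((1+2\sqrt h)^{\lfloor t/h\rfloor}-1\Big)\longrightarrow\infty .$$

This happens even when $M$ is positive definite, for instance when $\alpha=1$.

### 4.2 Initial Values and Constraint Qualifications

Take $d=m=1$ and $A=1$. If $f=g=0$, $\alpha=1$, $\tau=c\rho$ and $u_0=0$, then $x_k=x_0+(z_0-x_0)/c$ for all $k\ge1$. So the condition on the initial values cannot be dropped.

Next, let $f(x)=-\sqrt x$ with domain $[0,\infty)$, and let $g$ be the indicator function of $(-\infty,0]$. Then $\partial f+\partial g$ is empty everywhere, so no argument can pass through this sum. Theorem 1 still applies, with $x_0=0$ and $X\equiv0$.

## 5 Conclusions

One inequality gives the continuous limit of linearized, gradient-based and generalized ADMM, and its continuous counterpart gives the rates. The argument also determines the values of $c$ for which convergence is guaranteed under Assumption 1. We have not treated the separate results of Yuan et al. (2019, §3.2) on accelerated G-ADMM.

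## A Preliminaries of Differential Inclusion

By the definition of a subgradient, the inclusion (2.3) at time $t$ says exactly that

$$F(X(t))-F(y)\le\langle M\dot X(t),\,y-X(t)\rangle\qquad\text{for all }y\in\operatorname{dom}F.\tag{A.1}$$

Suppose that $M$ is positive definite and that $X,Y$ are solutions with arbitrary starting points. Testing each against the other in (A.1) and adding gives $\frac d{dt}\|X-Y\|_M^2\le0$. Thus solutions are unique. Taking $Y=X(\cdot+\varepsilon)$ and letting $\varepsilon\to0$ shows that $\|\dot X\|_M$ is nonincreasing where it exists. In particular, $\dot X$ is locally bounded on $(0,\infty)$.

The shock solutions of Yuan et al. (2019, Appendix A) are limits of curves satisfying $M\dot X_\mu=-\nabla F_\mu(X_\mu)$, where $F_\mu\le F$ is the Moreau–Yosida approximation. On bounded intervals, $X_\mu\to X$ uniformly, while $\dot X_\mu\to\dot X$ and $F_\mu(X_\mu)\to F(X)$ in $L^1$. Convexity gives $F_\mu(X_\mu)-F(y)\le\langle M\dot X_\mu,y-X_\mu\rangle$, and an almost everywhere convergent subsequence yields (A.1). So Definition 1 includes shock solutions.

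## B Proofs of the Theorems Related to Linearized ADMM and Gradient-Based ADMM

### B.1 Proof of Theorem 1

Put $Q=(\tau/\rho)I$ and $P=Q-A^\top A$, so that $M_h:=P+\alpha^{-1}A^\top A\to M$. Write

$$\delta_k=x_{k+1}-x_k,\qquad r_k=Ax_{k+1}-z_k,\qquad w_k=z_k+u_k.$$

The optimality conditions of (2.1) are

$$hp_k+P\delta_k+A^\top(r_k+u_k)=0,\qquad w_{k+1}=w_k+\alpha r_k,\qquad u_{k+1}\in h\,\partial g(z_{k+1}),\tag{B.1}$$

where $p_k\in\partial f(x_{k+1})$. Set $f_k=f(x_{k+1})$. Proper closed convex functions are lower semicontinuous and have affine minorants, so:

- **(F1)** $f(y)\ge f_k+\langle p_k,y-x_{k+1}\rangle$ for all $y$.
- **(F2)** $f_k\ge-C(1+\|x_k\|+\|x_{k+1}\|)$ and $g(z)\ge-C(1+\|z\|)$ for all $z$.
- **(F3)** If $x_k,x_{k+1}\to\bar x$ and $z_k\to A\bar x$, then $\liminf\,(f_k+g(z_k))\ge F(\bar x)$.

For a test point $y$, define

$$D_k(y)=\frac12\|x_k-y\|_P^2+\frac1{2\alpha}\|w_k-Ay\|^2,\qquad b_k(y)=\langle u_k,z_k-Ay\rangle.$$

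**Lemma 1.** *For $y\in\operatorname{dom}F$ and $k\ge1$,*

$$D_{k+1}(y)-D_k(y)+\tfrac12\|\delta_k\|_P^2+\tfrac{2-\alpha}2\|r_k\|^2+b_k(y)\le h\big(f(y)-f_k\big),\tag{B.2}$$

$$b_k(y)\ge h\big(g(z_k)-g(Ay)\big).\tag{B.3}$$

*Proof.* By (F1), (B.1) and $Ax_{k+1}=r_k+z_k$,

$$\begin{aligned}h\big(f(y)-f_k\big)&\ge\langle P\delta_k,x_{k+1}-y\rangle+\langle r_k+u_k,\,r_k+z_k-Ay\rangle\\&=\langle P\delta_k,x_{k+1}-y\rangle+\langle r_k,w_k-Ay\rangle+\|r_k\|^2+b_k(y).\end{aligned}$$

Expanding squares shows that the two inner products on the last line add up to $D_{k+1}(y)-D_k(y)+\frac12\|\delta_k\|_P^2-\frac\alpha2\|r_k\|^2$. This proves (B.2). Inequality (B.3) follows from $u_k\in h\,\partial g(z_k)$. $\square$

*Proof of Theorem 1(a).* Uniform convergence in $w_{k+1}-w_k=\alpha r_k$ gives $Z=AX$. On bounded time intervals we also have $\sum\|\delta_k\|^2\le\max\|\delta_k\|\sum\|\delta_k\|\to0$. Fix $y\in\operatorname{dom}F$ and $0<s<t$. Summing (B.2) over $\lfloor s/h\rfloor\le k<\lfloor t/h\rfloor$ gives

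$$D_{\lfloor t/h\rfloor}(y)-D_{\lfloor s/h\rfloor}(y)+\sum b_k(y)\le h\sum\big(f(y)-f_k\big)+o(1).\tag{B.4}$$

By (B.3), (B.4) and (F2), the sum $\sum b_k(y)$ stays bounded. Multiplying it by $h$ gives $\int_s^t\langle U,A(X-y)\rangle=0$ in the limit. Since $s,t$ are arbitrary, the integrand vanishes, and therefore

$$D_{\lfloor t/h\rfloor}(y)\to D(t):=\tfrac12\|X(t)-y\|_M^2+\tfrac1{2\alpha}\|U(t)\|^2.$$

Insert (B.3) into (B.4). Fatou's lemma and (F3) give $D(t)-D(s)\le\int_s^t(F(y)-F(X))$. Let $s$ be any point where $X$ and $U$ are differentiable, divide by $t-s$, and let $t\downarrow s$. By lower semicontinuity of $F$, at time $s$ we have

$$\langle M\dot X,X-y\rangle+\alpha^{-1}\langle U,\dot U\rangle\le F(y)-F(X)\qquad\text{for all }y\in\operatorname{dom}F.$$

In particular $X(s)\in\operatorname{dom}F$, and the choice $y=X(s)$ gives $\langle U,\dot U\rangle\le0$. As $U(0)=0$, it follows that $U\equiv0$. The last display is now (A.1). $\square$

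*Proof of Theorem 1(b).* Fix $T$ and any integers $N=N(h)$ with $1\le N\le T/h$. Put $e_k=Ax_k-z_k$. We prove that

$$\max_{1\le k\le N}\big(\|x_k-X(kh)\|+\|e_k\|+\|u_k\|\big)\to0.\tag{B.5}$$

The case $N=\lfloor T/h\rfloor$ is the theorem. It suffices to prove (B.5) along a subsequence of any given sequence $h\to0$.

**(i) Completing a square.** Let $\beta=(2-\alpha)/4$ and $V_k(y)=D_k(y)+\beta\|e_k\|^2$. The condition $c>c_*$ says that $S=P+\beta A^\top A$ has a positive definite limit. Hence there is $\gamma\in(0,\frac1{2\alpha}]$ such that, for small $h$ and all $a,e$,

$$\tfrac12\|a\|_P^2+\beta\|e\|^2+\beta\|Aa+e\|^2=\tfrac12\|a\|_S^2+\tfrac\beta2\|Aa+2e\|^2\ge\gamma\big(\|a\|^2+\|e\|^2\big).$$

First take $(a,e)=(y-x_k,e_k)$, so that $Aa+e=Ay-z_k$. Expanding $\|w_k-Ay\|^2$ and using $\frac1{2\alpha}\ge\beta$ gives, for every $y\in\mathbb R^d$,

$$V_k(y)\ge\gamma\big(\|x_k-y\|^2+\|e_k\|^2+\|u_k\|^2\big)+\alpha^{-1}b_k(y).\tag{B.6}$$

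Next take $(a,e)=(\delta_k,e_k)$, so that $Aa+e=r_k$. For $k\ge1$ and $\zeta=z_{k+1}-z_k$, monotonicity of $\partial g$ gives $\langle\alpha r_k-\zeta,\zeta\rangle\ge0$. Thus $\|\zeta\|^2\le2\langle r_k,\zeta\rangle$, which means $\|e_{k+1}\|=\|r_k-\zeta\|\le\|r_k\|$. So (B.2) implies, for $y\in\operatorname{dom}F$,

$$V_{k+1}(y)-V_k(y)+\gamma\big(\|\delta_k\|^2+\|e_k\|^2\big)+b_k(y)\le h\big(f(y)-f_k\big).\tag{B.7}$$

**(ii) A fixed test point.** Since $X(t)\in\operatorname{dom}F$ for almost every $t$, the whole curve lies in $\overline{\operatorname{dom}F}$. The point $x_1$ minimizes $hf+\frac12\|\cdot-a_h\|_Q^2$ for some $a_h\to x_0$. Comparing with $y\in\operatorname{dom}f$ and using an affine minorant gives $\limsup\|x_1-x_0\|\le C\|y-x_0\|$, with $C$ independent of $y$. Hence $x_1\to x_0$. The same argument for $g$ gives $z_1\to Ax_0$, and then $u_1\to0$.

Fix $y\in\operatorname{dom}F$, on which the constants in this paragraph may depend, and let $R=\max_{1\le k\le N}\|(x_k,z_k,u_k)\|$. By (B.3) and (F2), $b_k(y)\ge-Ch(1+R)$ for $1\le k\le N$. Summing (B.7) gives $V_k(y)\le C(1+R)$ for these $k$. Now (B.6) gives $R^2\le C(1+R)$, so $R\le C$. The same sum then yields

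$$\sum_{1\le k<N}\big(\|\delta_k\|^2+\|e_k\|^2+|b_k(y)|\big)\le C.$$

View the summand as a step function of time, set to zero outside $[h,Nh)$. Its integral is $\mathcal O(h)$, so it tends to zero almost everywhere along a subsequence. Apply this to finitely many points of $\operatorname{dom}F$ that span its affine hull. Since $b_k$ is affine, for almost every $t$ we obtain $b_k\to0$ at each point of that hull, which contains $X(t)$ and $X(t)+\dot X(t)$. With the same convention outside $[h,Nh)$, it follows that

$$\delta_k\to0,\qquad e_k\to0,\qquad\langle u_k,A\dot X(t)\rangle\to0\qquad\text{for almost every }t.\tag{B.8}$$

**(iii) A moving test point.** For $t=(k+\theta)h\in[h,Nh]$ with $0\le\theta<1$, let

$$E(t)=(1-\theta)V_k(X(t))+\theta V_{k+1}(X(t)).$$

This function is absolutely continuous, and $E(h)\to0$ by (ii). We have

$$\nabla V_k(y)=M_h(y-x_k)+\alpha^{-1}A^\top(e_k-u_k),\qquad\nabla V_{k+1}-\nabla V_k=-Q\delta_k-A^\top e_k.$$

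So (B.7) and (B.3) with $y=X(t)$ give, almost everywhere,

$$\dot E\le\eta_h:=F(X)-\langle M\dot X,x_k-X\rangle-f_k-g(z_k)+\epsilon_h,$$

where $\epsilon_h=C\|\dot X\|\big(\|M_h-M\|+\|\delta_k\|+\|e_k\|\big)+\alpha^{-1}|\langle u_k,A\dot X\rangle|$. Set $\eta_h=0$ outside $[h,Nh)$.

Fix $t$ satisfying (A.1) and (B.8). Along any subsequence on which $t\in[h,Nh)$ and $x_k$ converges to some $\bar x$, (F3) and (A.1) give

$$\limsup\eta_h(t)\le F(X)-\langle M\dot X,\bar x-X\rangle-F(\bar x)\le0.$$

Since the $x_k$ are bounded, the positive part $\eta_h^+(t)$ tends to zero. Moreover, $\eta_h^+\le C(1+\|\dot X\|)$ by (F2) and by (A.1) with $y=x^*$. Dominated convergence gives

$$\max_{1\le k\le N}V_k(X(kh))\le E(h)+\int_0^T\eta_h^+\longrightarrow0.$$

Finally, the functions $y\mapsto\max_{1\le k\le N}(-b_k(y))^+$ are Lipschitz uniformly in $h$, and they tend to zero on $\operatorname{dom}F$ by (B.3). They therefore tend to zero uniformly on the compact set $X([0,T])\subset\overline{\operatorname{dom}F}$. Taking $y=X(kh)$ in (B.6) proves (B.5). $\square$

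### B.2 Proof of Theorem 2

Set $p_k=\nabla f(x_k)$ and $f_k=f(x_k)+\langle p_k,\delta_k\rangle$. Then (B.1) and (F1) hold. So does (F3), because a differentiable convex function has a continuous gradient. Property (F2) holds as long as $x_k$ stays in a fixed bounded set. The proof of part (a) therefore applies unchanged.

For part (b), $x_1\to x_0$ follows directly from (2.2). Let $N$ be the first index $k\le T/h$ with $\|x_k-X(kh)\|>1$, or $\lfloor T/h\rfloor$ if there is none. The proof of (B.5) uses the bound on $f_k$ only for $k<N$, so it applies. Hence $\|x_N-X(Nh)\|\to0$, which forces $N=\lfloor T/h\rfloor$ for small $h$. $\square$

### B.3 Proof of Theorem 3

Let $\phi(t)=F(X(t))-F(x^*)\ge0$. Integrating (A.1) with $y=x^*$ gives

$$\frac12\|X(t)-x^*\|_M^2+\int_0^t\phi\le\frac12\|x_0-x^*\|_M^2.\tag{B.9}$$

Next use (A.1) at time $v$ with $y=X(v-\varepsilon)$, and integrate over $v\in[s,t]$, where $0<\varepsilon<s<t$:

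$$\frac1\varepsilon\int_{t-\varepsilon}^t\phi+\int_s^t\Big\langle M\dot X(v),\frac{X(v)-X(v-\varepsilon)}\varepsilon\Big\rangle dv\le\frac1\varepsilon\int_{s-\varepsilon}^s\phi.$$

Let $\varepsilon\to0$. Since $\phi$ is lower semicontinuous and $\dot X$ is locally bounded, we get $\phi(t)+\int_s^t\|\dot X\|_M^2\le\phi(s)$ at every Lebesgue point $s$ of $\phi$. Integrating over $s\in(0,t)$ gives

$$t\,\phi(t)+\int_0^tv\|\dot X(v)\|_M^2\,dv\le\int_0^t\phi.\tag{B.10}$$

All four bounds follow from (B.9), (B.10) and $\kappa_d^2I\preceq M\preceq\kappa_1^2I$. $\square$

## C Proofs of the Theorems Related to G-ADMM

### C.1 Proof of Theorem 4

The optimality conditions of G-ADMM are (B.1) with $Q=A^\top A$. Thus $P=0$ and $M_h=\alpha^{-1}A^\top A$. Both $Q$ and $S=\beta A^\top A$ are positive definite because $\sigma_d>0$. The argument of §B.1 applies without change. $\square$

### C.2 Proof of Theorem 5

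The argument of §B.3 works for any positive definite $M$. The extreme eigenvalues of $\alpha^{-1}A^\top A$ are $\sigma_1^2/\alpha$ and $\sigma_d^2/\alpha$. $\square$
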